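\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\theoremstyle{definition}
\newtheorem{Alg}{Algorithm}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title[An exact sampling limit for distributed optimization]{An Exact Sampling Limit for Distributed Constrained Optimization by Uncertain Scalar Agents with One-Sided Lipschitz Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how slowly uncertain scalar agents may sense and act while still solving a smooth, strongly convex optimization problem with equality constraints over a connected undirected graph. Each agent has an unknown nonzero input gain and a time-invariant drift with two parts. One part is $L$-Lipschitz and known up to finitely many coefficients. The other is unknown, continuous, locally one-sided Lipschitz, and has asymptotic slope at most $\ell$. The state is measured exactly every $h$ time units, and the input is held in between. Over this class, a deterministic controller can guarantee convergence to the optimizer if and only if $h<H(L,\ell)$. Here $H=\infty$ for $\ell=0$, $H=\ln(L/\ell)/(L-\ell)$ for $0<\ell<L$, and $H=2/(L+\ell)$ otherwise. Below the limit, one distributed algorithm with event-triggered communications succeeds without knowing $L$ or $\ell$. It converges exponentially if the drifts are differentiable at the optimizer. Resource allocation problems illustrate the result.
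\end{abstract}

\maketitle

\section{Introduction}

Networked generators, pumps and processors are often required to settle at the solution of an optimization problem whose data no single device holds. Event-triggered protocols reduce the number of messages needed for this task. A digital agent, however, also measures its state and changes its input only at discrete times. When its dynamics are uncertain, these two restrictions can make the task impossible, however good the network is.

Sarafraz and Tavazoei \cite[Theorem 3.8]{ST} treated scalar nonlinear agents whose drift is known up to a bounded function. Their agents communicate at event times, but measure and act continuously through a high-gain observer. The final error is bounded by a multiple of the observer parameter $\varepsilon$, so exactness is obtained only as $\varepsilon\to0$. The present paper removes this error, replaces continuous feedback by sampling and holding, and admits linearly growing uncertainty. It also finds the precise sampling period at which such a result stops being true.

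\subsection{Literature Review}

The computational side of the problem is well developed. Optimal first-order complexity under coupled affine constraints is established in \cite{Yar}. Event-triggered resource allocation algorithms are given in \cite{Su,Xu,Li}. These works study variables that the algorithm updates directly. Nonlinear physical agents with a resource allocation objective are treated in continuous time in \cite{TY}, and continuous-time feedback under an unknown control direction is surveyed in \cite{BIR}.

For sampled-data nonlinear systems, \cite{NTC,KK} give sufficient conditions for stabilization with a positive sampling period. Set-point regulation of discrete-time systems with parametric uncertainty is studied in \cite{Han}. Limits that bind every feedback law were found in discrete time by Xie and Guo \cite{XieGuo}; see \cite{Liu} for a recent result of this type.

The work closest to our sampling limit is that of Xue and Guo \cite{XG}. They consider $\dot x=F(x)+u$ with $F$ unknown, locally Lipschitz and $|F(x)|\le\ell|x|+c_0$. They show that the state can be kept bounded if $\ell h<\ln4$, and cannot if $\ell h>7.53$. Ren, Cheng and Guo \cite{RCG} lowered the second number to $4.757$. These results concern boundedness. Optimization requires convergence to a specified point, and for that objective we obtain matching conditions on the class described below. We do not determine the threshold for boundedness.

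\subsection{Statement of Contributions}

For $L,\ell\ge0$ define
\begin{equation}\label{H}
H(L,\ell)=\begin{cases}
\infty,&\ell=0,\\[1mm]
\dfrac{\ln(L/\ell)}{L-\ell},&0<\ell<L,\\[3mm]
\dfrac{2}{L+\ell},&\ell>0,\ \ell\ge L.
\end{cases}
\end{equation}
The results concern scalar, time-invariant agents with noise-free samples, and smooth strongly convex costs (Assumptions \ref{as.dyn} and \ref{as.opt}). The constant $L$ bounds the slope of the modelled part of the drift, and $\ell$ bounds the growth of the unmodelled part.

\begin{itemize}
\item \textbf{Exact optimization at every period below $H$.} One distributed algorithm drives the agents to the optimizer whenever $h<H(L,\ell)$, with any prescribed minimum time between broadcasts (Theorem \ref{thm.main}). It needs neither the sign nor the size of the input gain, and no compatibility between the constraints and the graph. Convergence is exponential if the drifts are differentiable at the optimizer. The agents of \cite{ST} form a special case with $\ell=0$.

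\item \textbf{Impossibility at and above $H$.} If sampling instants are at least $H(L,\ell)$ apart, every deterministic law fails on some agent of the class, even when the gain and the optimizer are known (Theorem \ref{thm.neg}). The failing drift is locally Lipschitz except possibly at one point. For globally Lipschitz drifts, $H$ is still the exact limit for reaching a fixed interval within a drift-independent number of samples (Corollary \ref{cor}).
\end{itemize}

The main new ingredients are a sharp inequality for the duration of a round trip (Lemma \ref{lem.trip}) and a construction that attains it against every law.

Several supporting ideas are borrowed. Switching through a countable list of controllers goes back to \cite{Mar,FB}. The learning step is a kernel least-mean-squares update \cite{KSW}. Controlling an interval map by excluding two-cycles is in the spirit of \cite{Cop}. Building a bad plant along the trajectory follows \cite{XieGuo,XG}. The communication layer adapts \cite{CHW,COCA} and is not claimed as new.

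\subsection{Notations and Definitions}

We write $a^+=\max\{a,0\}$ and
\[
\sigma=L+\ell,\qquad s=(L-\ell)^+ .
\]
The map $H:[0,\infty)^2\to(0,\infty]$ is continuous. For $\ell>0$,
\begin{equation}\label{Hint}
H(L,\ell)=\int_{-1}^{1}\frac{d\xi}{\sigma-s\xi}.
\end{equation}

\begin{Def}[One-sided Lipschitz continuity]
A function $F:\R\to\R$ is locally one-sided Lipschitz if every bounded interval admits $\Lambda\ge0$ such that $(F(x)-F(x'))(x-x')\le\Lambda(x-x')^2$ on that interval.
\end{Def}

This is the usual condition for forward uniqueness of solutions. It holds for locally Lipschitz functions and for outflow laws such as $-\sqrt{x^+}$.

\subsection{Organization}

Section \ref{sec.prob} states the problem. Section \ref{sec.main} presents the algorithm, its convergence, and the converse. Section \ref{sec.app} treats two allocation problems, and Section \ref{sec.con} concludes. Three proofs are given in the Appendix.

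\section{Problem Statement}\label{sec.prob}

There are $n$ agents on a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. Its state $x_i\in\R$ obeys
\begin{equation}\label{plant}
\dot x_i=F_i(x_i)+b_iu_i,\qquad F_i=p_i+\Delta_i .
\end{equation}
The agents must reach the solution $x^\star$ of
\begin{equation}\label{opt}
\min_{x\in\R^n}\ \sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad Cx=d,
\qquad C=[\,c_1\ \cdots\ c_n\,]\in\R^{m\times n}.
\end{equation}

\begin{As}[Agent dynamics]\label{as.dyn}
For each $i$:
\begin{enumerate}
\item (Gain) $b_i$ is an unknown nonzero constant.
\item (Modelled drift) $p_i=\theta_i^\top\phi_i$ is $L_i$-Lipschitz. Here $\phi_i$ is a known, globally Lipschitz vector function, possibly zero, and $\theta_i$ is an unknown constant vector.
\item (Unmodelled drift) $\Delta_i$ is unknown, continuous and locally one-sided Lipschitz, and $\limsup_{|x|\to\infty}|\Delta_i(x)|/|x|\le\ell_i$.
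\end{enumerate}
\end{As}

\begin{As}[Optimization problem]\label{as.opt}
\leavevmode
\begin{enumerate}
\item (Costs) Each $f_i$ is $C^2$, with $0<\underline M\le f_i''\le\bar M$ for some unknown constants.
\item (Constraints) $C$ has full row rank.
\item (Local data) Agent $i$ knows $f_i$, $c_i$ and a share $d_i\in\R^m$, where $\sum_id_i=d$.
\end{enumerate}
\end{As}

The setting of \cite{ST}, with a nonzero true input gain, is the case $\phi_i=p_i$, $\ell_i=0$, with differentiable $F_i$. The bound $\underline M>0$ is needed there as well, because \cite[Theorem 3.8]{ST} relies on the trigger of \cite[Theorem 3.4]{ST}. In that paper each agent knows the constraints in which it appears, so shares $d_i$ are obtained by dividing each right-hand side equally among its participants.

\begin{Prob}\label{prob}
Let $h_1,\dots,h_n,T>0$ be given. Agent $i$ measures $x_i$ only at multiples of $h_i$ and holds $u_i$ constant in between. Its broadcasts must be at least $T$ apart. Find deterministic local laws for which $x(t)\to x^\star$ from every initial state, for all systems satisfying Assumptions \ref{as.dyn} and \ref{as.opt}.
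\end{Prob}

\section{Main Results}\label{sec.main}

We first generate references that converge to $x^\star$. We then make each uncertain agent follow its reference, and finally show that the condition on its sampling period cannot be weakened.

\subsection{Reference generation with event-triggered communications}

Fix $q_1\in(0,1)$ and put $\pi_i=2|\mathcal N_i|+1$. Agent $i$ stores $y_i\in\R$ and $\mu_i,v_i,\hat\mu_i\in\R^m$, all initially zero. The vector $\hat\mu_i$ is its last broadcast. At time $(l+1)T$, $l\ge0$, it solves
\begin{equation}\label{gen1}
\begin{aligned}
0&=f_i'(y_i(l+1))+c_i^\top\mu_i(l+1),\\
\pi_i\big(\mu_i(l+1)-\mu_i(l)\big)&=c_iy_i(l+1)-d_i-v_i(l)-\sum_{j\in\mathcal N_i}\big(\hat\mu_i(l)-\hat\mu_j(l)\big).
\end{aligned}
\end{equation}
Eliminating $\mu_i(l+1)$ leaves a scalar equation with a unique solution. The agent broadcasts, setting $\hat\mu_i(l+1)=\mu_i(l+1)$, if
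\begin{equation}\label{trig}
\|\mu_i(l+1)-\hat\mu_i(l)\|>q_1^{\,l+1}.
\end{equation}
Otherwise $\hat\mu_i(l+1)=\hat\mu_i(l)$. It then sets
\begin{equation}\label{gen2}
v_i(l+1)=v_i(l)+\sum_{j\in\mathcal N_i}\big(\hat\mu_i(l+1)-\hat\mu_j(l+1)\big).
\end{equation}

\begin{Lem}[Convergence of the references]\label{lem.gen}
Under Assumption \ref{as.opt}, there is $q_2\in(0,1)$ such that $|y_i(l)-x_i^\star|=O(q_2^{\,l})$ for all $i$.
\end{Lem}

The proof is in the Appendix.

\subsection{Optimization by uncertain agents with sampled measurements and held inputs}

Consider one agent and drop its index, so that $x^\star$ is now a scalar. Write $x_k=x(kh)$ and $u^\star=-F(x^\star)/b$, and let $u_k$ be the input on $[kh,(k+1)h)$. Let $\Phi(x,u)$ be the state reached from $x$ after time $h$ under the constant input $u$. We use three elementary facts.

\begin{enumerate}
\item[(F1)] Solutions exist for all positive times and are forward unique. By Gronwall's inequality, $\Phi$ is locally Lipschitz. Under a constant input, a solution that reaches a rest point stays there. Hence every solution is monotone between samples.
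\item[(F2)] By (F1) and the mean value theorem, there is $\xi$ between $x_k$ and $x_{k+1}$ with
\[
b(u_k-u^\star)=(x_{k+1}-x_k)/h-\big(F(\xi)-F(x^\star)\big).
\]
\item[(F3)] Let $z,z'$ be solutions with constant inputs $u,u'$. If $z(0)\ge z'(0)$ and $bu>bu'$, then $z(t)>z'(t)$ for $t>0$. Indeed, $z-z'$ has positive derivative at each of its zeros.
\end{enumerate}

The constant $H$ enters through the next lemma, which is proved in the Appendix. The functions $S_1$ and $S_2$ will be the speeds of a leftward and a rightward passage through the same interval.

\begin{Lem}[Duration of a round trip]\label{lem.trip}
Let $L\ge0$ and $\ell,a_+,a_->0$. Let $S_1,S_2$ be positive and continuous on $(-a_-,a_+)$, with
\begin{gather*}
S_1(z)\le\sigma a_+-Lz+\ell|z|,\qquad S_2(z)\le\sigma a_-+Lz+\ell|z|,\\
S_1(z)+S_2(z)\le\sigma(a_++a_-).
\end{gather*}
Then $\displaystyle\int_{-a_-}^{a_+}\Big(\frac1{S_1}+\frac1{S_2}\Big)dz\ge2H(L,\ell)$.
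\end{Lem}

A single overshoot may enlarge the state. The drift is the same on the way back, however, and Lemma \ref{lem.trip} prevents two successive overshoots from sustaining an oscillation.

\begin{Lem}[Recovery from large states]\label{lem.rec}
Let $F=\bar p+\bar\Delta$, where $\bar p$ is $\bar L$-Lipschitz and $|\bar\Delta(x)|\le\bar\ell|x|+c_0$. Let $\lambda>\bar\ell$ and $h<H(\bar L,\lambda)$, and put
\[
\Psi(x)=\Phi\big(x,-(\bar p(x)+\lambda x)/b\big).
\]
There are $R_0,K_0$, depending only on $\bar L,\bar\ell,c_0,\lambda,h$, with the following property. If $x_{k+1}=\Psi(x_k)$ and $|x_k|>R_0$ for $0\le k<N$, then $\sum_{k=0}^Nx_k^2\le K_0x_0^2$.
\end{Lem}

\begin{proof}
Choose $\lambda'>\lambda$ with $h<H(\bar L,\lambda')$. Then choose $\vartheta\in(0,1)$ close to $1$ and $R_0\ge1$ large, so that
\begin{equation}\label{margins}
\Big(\bar L+\frac1h\Big)(1-\vartheta)+\frac{c_0}{R_0}\le\lambda-\bar\ell,
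\qquad
\bar L+\lambda+\frac{c_0}{R_0}\le\vartheta(\bar L+\lambda').
\end{equation}
The solution that defines $\Psi(x)$ satisfies $\dot z=\bar p(z)-\bar p(x)+\bar\Delta(z)-\lambda x$. Gronwall's inequality gives $K_1\ge1$ with $|\Psi(x)|\le K_1|x|$ for $|x|\ge R_0$. We prove two claims. Their mirror images follow by reflection.

\emph{Claim 1: if $a>R_0$, then $\Psi(a)\le\vartheta a$.}
For $z\in[\vartheta a,a]$, the first inequality in \eqref{margins} gives
\[
\dot z\le\bar L(1-\vartheta)a+\bar\ell a+c_0-\lambda a\le-(1-\vartheta)a/h .
\]
So the solution reaches $\vartheta a$ by time $h$, and it is monotone.

\emph{Claim 2: if $a,a_->R_0$ and $\Psi(a)\le-a_-$, then $\Psi(-a_-)<\vartheta a$.}
Put $a_+=\vartheta a$ and suppose $\Psi(-a_-)\ge a_+$. The solutions from $a$ and from $-a_-$ then both cross $(-a_-,a_+)$ within time $h$. Their speeds are
\[
S_1(z)=\bar p(a)+\lambda a-F(z),\qquad S_2(z)=F(z)-\bar p(-a_-)+\lambda a_- .
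\]
Both are positive on the interval, and $\int(1/S_1+1/S_2)\le2h$. The second inequality in \eqref{margins} gives
\begin{align*}
S_1(z)&\le\bar L(a-z)+\lambda a+\bar\ell|z|+c_0\le(\bar L+\lambda')a_+-\bar Lz+\lambda'|z|,\\
S_2(z)&\le\bar L(z+a_-)+\lambda a_-+\bar\ell|z|+c_0\le(\bar L+\lambda')a_-+\bar Lz+\lambda'|z|,\\
S_1+S_2&\le(\bar L+\lambda)(a+a_-)\le(\bar L+\lambda')(a_++a_-).
\end{align*}
Lemma \ref{lem.trip} yields $h\ge H(\bar L,\lambda')$, a contradiction.

Now take two successive positive terms among $x_0,\dots,x_{N-1}$. If they are adjacent, Claim 1 shows that the second is at most $\vartheta$ times the first. Otherwise the negative terms between them decrease in modulus, by Claim 1. Applying Claim 2 with $-a_-$ equal to the last of these gives the same conclusion. The negative terms contract in the same way.

The first term of each sign has modulus at most $K_1|x_0|$, and $|x_N|\le K_1^2|x_0|$. Summing two geometric series completes the proof.
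\end{proof}

On a bounded interval, the agent can learn the input that reaches $x^\star$ in one step.

\begin{Lem}[Learning on a bounded interval]\label{lem.learn}
Let $R\ge|x^\star|$ and $E\ge0$. There are $\gamma\in\Q$ and $K_2$ with the following property. Take any points $\xi_l\in[-R,R]$ and numbers $r_l$ with $\sum_l|r_l-x^\star|\le E$. Define functions $U_l$ by $U_0=0$ and
\[
\xi_l'=\Phi\big(\xi_l,U_l(\xi_l)\big),\qquad
U_{l+1}=U_l-\gamma(\xi_l'-r_l)\,e^{-|\,\cdot\,-\xi_l|}.
\]
Then $\sum_l(\xi_l'-x^\star)^2\le K_2$.
\end{Lem}

\begin{proof}
Let $|x|\le R$. For large $|u|$, the solution from $x$ leaves $[-R,R]$ in the direction of $bu$ before time $h$. By continuity and (F3), there is a unique $U^\star(x)$ with $\Phi(x,U^\star(x))=x^\star$. By monotonicity, the corresponding solution stays in $[-R,R]$. Let $\Lambda$ be a one-sided Lipschitz constant of $F$ there.

We show that $U^\star$ is Lipschitz. Take $x>x'$ in $[-R,R]$. Let $D$ be the difference of their solutions, so that $D(0)=x-x'$ and $D(h)=0$. Put $\delta=b(U^\star(x')-U^\star(x))$. By (F3), $\delta\ge0$. If $\delta>0$, (F3) also shows that $D$ has no zero before $h$. Hence $\dot D\le\Lambda D-\delta$ on $[0,h]$, and integration gives $\delta\le e^{\Lambda h}(x-x')/h$.

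Extend $U^\star$ to a compactly supported Lipschitz function. Equip the Sobolev space $W^{1,2}(\R)$ with the inner product $\langle U,W\rangle=\frac12\int(UW+U'W')$. Integration by parts shows that $\psi_\xi=e^{-|\cdot-\xi|}$ satisfies $\langle W,\psi_\xi\rangle=W(\xi)$ and $\|\psi_\xi\|=1$. In particular $|W(\xi)|\le\|W\|$.

Put $N_\star=\|U^\star\|$. By (F1) and (F3), there is $\bar g>0$ such that
\[
\Phi(\xi,u)-\Phi(\xi,u')=gb(u-u')\quad\text{for some }g\in[0,\bar g]
\]
whenever $|\xi|\le R$ and $|u|,|u'|\le2N_\star+1$. Choose $\gamma\in\Q$ with $0<\gamma b\bar g\le1$ and $|\gamma|E\le1$.

Let $W_l=U_l-U^\star$ and $e_l=\gamma(\xi_l'-x^\star)$, and suppose $\|W_l\|\le N_\star+1$. Then $|U_l(\xi_l)|\le2N_\star+1$, so $e_l=\gamma gb\,W_l(\xi_l)$ with $0\le\gamma gb\le1$. Thus $e_lW_l(\xi_l)\ge e_l^2$, and
\[
\|W_l-e_l\psi_{\xi_l}\|^2\le\|W_l\|^2-e_l^2 .
\]
Since $W_{l+1}=W_l-e_l\psi_{\xi_l}+\gamma(r_l-x^\star)\psi_{\xi_l}$, we obtain
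\begin{align*}
\|W_{l+1}\|&\le\|W_l\|+|\gamma||r_l-x^\star|,\\
\|W_{l+1}\|^2&\le\|W_l\|^2-e_l^2+(2N_\star+3)|\gamma||r_l-x^\star|.
\end{align*}
The first inequality and $\|W_0\|=N_\star$ give $\|W_l\|\le N_\star+1$ for all $l$, by induction. Summing the second gives the result with $K_2=(N_\star^2+2N_\star+3)/\gamma^2$.
\end{proof}

The parameters in these two lemmas depend on the unknown plant, so the agent searches for them. It also tries proportional-integral laws near the target, to obtain an exponential rate. Fix in advance:
\begin{itemize}
\item a list $(\alpha_j,R_j,\gamma_j)_{j\ge1}$ in which every triple of a rational vector of length $\dim\phi+1$, a positive integer and a rational number occurs infinitely often;
\item a list $(\kappa_\nu,\kappa_\nu')_{\nu\ge1}$ in which every rational pair occurs infinitely often, padded with zeros so that $|\kappa_\nu|+|\kappa_\nu'|\le\nu$;
\item numbers $\rho_\nu\in(0,1)$, by default $\rho_\nu=\nu/(\nu+1)$.
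\end{itemize}

\begin{Alg}[Local sampled-data law]\label{alg}
At step $k$ the agent reads $x_k$ and a reference $r_k$. Each step is either \emph{ordinary} or part of a \emph{trial}.
\begin{itemize}
\item \textbf{Stages.} Stage $j$ begins at a step $k_j$, where $k_1=0$. At its beginning, the stored function $U$ and the score $J$ are set to zero.

\item \textbf{Ordinary step.} If $|x_k|>R_j$, make a \emph{recovery step}:
\[
u_k=-\alpha_j^\top\big(\phi(x_k),x_k\big).
\]
Otherwise make a \emph{learning step}: apply $u_k=U(x_k)$ and, once $x_{k+1}$ is measured, set
\[
U\leftarrow U-\gamma_j(x_{k+1}-r_k)e^{-|\,\cdot\,-x_k|}.
\]
In both cases add $(x_{k+1}-r_k)^2$ to $J$. If now $J>j(1+x_{k_j}^2)$, begin stage $j+1$ at step $k+1$.

\item \textbf{Start of a trial.} Trials are numbered $\nu=1,2,\dots$ across all stages. Once the preceding trials have ended, trial $\nu$ starts at the first step $k=\tau_\nu\ge\nu^2$ that follows an ordinary step and satisfies
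\[
|x_{k-1}-r_k|+|x_k-r_k|\le4^{-\nu}.
\]

\item \textbf{Trial step.} Keep $j$, $U$ and $J$ unchanged, and apply
\begin{equation}\label{PI}
u_k=u_{k-1}-\kappa_\nu(x_k-x_{k-1})-\kappa_\nu'(x_k-r_k).
\end{equation}

\item \textbf{End of a trial.} The trial ends at the first $k$ with $|x_k-r_k|>2^{-\nu}\rho_\nu^{\,k-\tau_\nu}$. That step is ordinary.
\end{itemize}
\end{Alg}

\begin{Thm}[Exact tracking of a convergent reference]\label{thm.track}
Let an agent satisfy Assumption \ref{as.dyn} with $h<H(L,\ell)$. Suppose that $|r_k-x^\star|\le K_rq^k$ with $q\in(0,1)$, and that $\rho_\nu\ge q$ for all large $\nu$. Then Algorithm \ref{alg} gives $x(t)\to x^\star$ and $u(t)\to u^\star$ from every initial state.

If $F$ is differentiable at $x^\star$, then some trial never ends and the convergence is exponential. If in addition $\rho_\nu\equiv q$, then $|x_k-x^\star|=O(q^k)$.
\end{Thm}

\begin{proof}
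Write $\tilde x_k=x_k-x^\star$, $\tilde r_k=r_k-x^\star$, $\tilde u_k=u_k-u^\star$ and $E=\sum_k|\tilde r_k|$.

\emph{Step 1: late trials cause small errors.}
Put $\eta_\nu=2^{-\nu}+K_rq^{\nu^2}$, so that $\nu\eta_\nu\to0$. At each step $k$ of trial $\nu$ we have $|\tilde x_{k-1}|,|\tilde x_k|\le\eta_\nu$. By (F2) and the continuity of $F$, $\tilde u_{k-1}\to0$ as $\nu\to\infty$, uniformly over these steps. Also $|u_k-u_{k-1}|\le2\nu\eta_\nu$ by \eqref{PI}. Since $\Phi$ is continuous and $\Phi(x^\star,u^\star)=x^\star$, there are numbers $\epsilon_\nu\to0$ such that
\begin{equation}\label{harmless}
|\tilde x_{k+1}|\le\epsilon_\nu\quad\text{at every step $k$ of trial $\nu$.}
\end{equation}

\emph{Step 2: there are finitely many stages.}
Choose $\epsilon>0$ such that $h<H(L+\epsilon,\lambda)$ for all $\lambda\in[\ell,\ell+3\epsilon]$. Since $b\ne0$, there is a rational vector $\alpha$ such that $b\alpha=(\bar\theta,\lambda)$, where $\ell+2\epsilon<\lambda<\ell+3\epsilon$ and $(\bar\theta-\theta)^\top\phi$ is $\epsilon$-Lipschitz. Lemma \ref{lem.rec} then applies with $\bar p=\bar\theta^\top\phi$, $\bar L=L+\epsilon$, $\bar\ell=\ell+2\epsilon$ and some $c_0$. Take an integer $R\ge\max\{R_0,2|x^\star|+1\}$, and take $\gamma$ from Lemma \ref{lem.learn} for these $R$ and $E$.

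Suppose there are infinitely many stages. Then every trial that starts also ends. By \eqref{harmless}, for all large $j$, every trial in stage $j$ ends with the state in $[-R,R]$. Consider such a stage whose triple is $(\alpha,R,\gamma)$.

By Lemma \ref{lem.learn}, its learning steps contribute at most $K_2$ to $\sum\tilde x_{k+1}^2$. At a recovery step, $\tilde x_{k+1}^2\le2x_{k+1}^2+x_k^2$. By Lemma \ref{lem.rec}, a maximal run of recovery steps beginning at step $k$ therefore contributes at most $3K_0x_k^2$. Such a run begins either at $k_j$ or immediately after a learning step. In the second case $x_k^2\le4\tilde x_k^2$, because $|x_k|>2|x^\star|$, and these terms $\tilde x_k^2$ sum to at most $K_2$. Throughout the stage, therefore,
\[
J\le2\big[K_2+3K_0(x_{k_j}^2+4K_2)\big]+2E^2\le K(1+x_{k_j}^2),
\]
with $K$ independent of $j$. The triple occurs for arbitrarily large $j\ge K$, and such a stage cannot end. This is a contradiction.

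\emph{Step 3: convergence.}
If some trial never ends, its test gives $|x_k-r_k|=O(\rho_\nu^k)$, so $x_k\to x^\star$ exponentially.

Otherwise there are infinitely many ordinary steps. The score of the last stage is bounded, so $\tilde x_{k+1}\to0$ along the ordinary steps. By \eqref{harmless}, the same holds along the trial steps. Hence $x_k\to x^\star$. In this case the starting condition of every trial is eventually met, so every trial starts and ends.

In both cases, (F1) and (F2) give $x(t)\to x^\star$ and $u(t)\to u^\star$.

\emph{Step 4: the differentiable case.}
Let $a=F'(x^\star)$, $A=e^{ah}$ and $B=b\int_0^he^{at}dt\ne0$. By Gronwall's inequality, the solution from $x^\star+\tilde x$ with input $u^\star+\tilde u$ stays within $O(|\tilde x|+|\tilde u|)$ of $x^\star$ on $[0,h]$. Variation of constants then gives
\[
\Phi(x^\star+\tilde x,u^\star+\tilde u)-x^\star=A\tilde x+B\tilde u+o(|\tilde x|+|\tilde u|).
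\]
In a trial with gains $(\kappa,\kappa')$, set $\omega_k=\tilde u_{k-1}+\kappa\tilde x_{k-1}$ and $\zeta_k=(\tilde x_k,\omega_k)^\top$. Then $\tilde u_k=\omega_k-(\kappa+\kappa')\tilde x_k+\kappa'\tilde r_k$, and
\[
\zeta_{k+1}=\begin{pmatrix}A-B(\kappa+\kappa')&B\\-\kappa'&1\end{pmatrix}\zeta_k+O(|\tilde r_k|)+o(\|\zeta_k\|).
\]
The matrix is nilpotent at $(\kappa,\kappa')=(A/B,1/B)$. Fix a nearby rational pair, and a norm in which the matrix has norm at most $q/4$. For some $\delta,K'>0$,
\begin{equation}\label{local}
\|\zeta_{k+1}\|\le\tfrac q2\|\zeta_k\|+K'|\tilde r_k|
\quad\text{whenever }\|\zeta_k\|+|\tilde r_k|\le\delta .
\end{equation}

Suppose that no trial lasts forever. By Step 3, trials with this pair start for arbitrarily large $\nu$. For them,
\[
|\tilde r_k|\le K_rq^{\nu^2}q^{k-\tau_\nu}=O(4^{-\nu})\,q^{k-\tau_\nu}\qquad(k\ge\tau_\nu).
\]
The starting condition, (F2) and differentiability give $\|\zeta_{\tau_\nu}\|=O(4^{-\nu})$. For large $\nu$, induction in \eqref{local} shows that $|x_k-r_k|\le K''4^{-\nu}q^{k-\tau_\nu}$ up to and including the sample that ends the trial, with $K''$ independent of $\nu$. For large $\nu$ this is below $2^{-\nu}\rho_\nu^{k-\tau_\nu}$, so the trial cannot end. This is a contradiction.

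Some trial therefore lasts forever, and Step 3 gives the stated rates for $x_k$. Facts (F1) and (F2) transfer the exponential rate to $x(t)$ and $u(t)$.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{Thm}[Exact distributed optimization by sampled uncertain agents]\label{thm.main}
Let Assumptions \ref{as.dyn} and \ref{as.opt} hold, let $T>0$ be arbitrary, and suppose that
\begin{equation}\label{cond}
h_i<H(L_i,\ell_i),\qquad i=1,\dots,n.
\end{equation}
Let agent $i$ run \eqref{gen1}--\eqref{gen2} and Algorithm \ref{alg}, with the default $\rho_\nu$ and the reference $r_k=y_i(\lfloor kh_i/T\rfloor)$. Then, for every initial state:
\begin{enumerate}
\item $x_i(t)\to x_i^\star$ and $u_i(t)\to-F_i(x_i^\star)/b_i$ for all $i$;
\item the convergence is exponential for each $i$ such that $F_i$ is differentiable at $x_i^\star$;
\item each agent's broadcasts are at least $T$ apart.
\end{enumerate}
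The algorithm uses no knowledge of $b_i,\theta_i,\Delta_i,L_i,\ell_i,\underline M,\bar M$ or the spectrum of the graph.
\end{Thm}

\begin{proof}
By Lemma \ref{lem.gen}, the reference of agent $i$ satisfies the hypothesis of Theorem \ref{thm.track} with $q=q_2^{h_i/T}$. The default $\rho_\nu$ tend to $1$, so they eventually exceed $q$. This proves the first two statements. Broadcasts occur only at multiples of $T$, which proves the third.
\end{proof}

\begin{Rem}[Comparison with \cite{ST}]
Under the assumptions of \cite[Theorem 3.8]{ST}, we have $\ell_i=0$ and each $F_i$ is differentiable. Theorem \ref{thm.main} then gives exact exponential convergence for all $h_i$ and $T$. The price is a search whose transient can be very large and for which we give no useful bound. The agent also stores one kernel term per learning step. In the differentiable case, the search and the growth of memory stop after finitely many steps.
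\end{Rem}

\subsection{Necessity of the sampling condition}

Consider the agent
\begin{equation}\label{bad}
\dot x=Lx+\Delta(x)+u,\qquad|\Delta(x)|\le\ell|x|+3\sigma .
\end{equation}
A \emph{sampled law} is any deterministic rule that uses $x(t_0),\dots,x(t_k)$ to choose the next sampling time $t_{k+1}<\infty$ and the constant input $u_k$ on $[t_k,t_{k+1})$. Here $t_0=0$. The rule may be discontinuous and may have unlimited memory. This includes self-triggered sampling, but not sensors that watch the state continuously.

\begin{Thm}[No convergence at or above the limit]\label{thm.neg}
Let $L\ge0$, $\ell>0$, $a_0\ge1$ and $x(0)=a_0+1$. For every sampled law with $t_{k+1}-t_k\ge H(L,\ell)$, the following hold.
\begin{enumerate}
\item There is $\Delta$ satisfying \eqref{bad} and Assumption \ref{as.dyn}(3) such that $|x(t_k)|>a_0$ for all $k$. It is locally Lipschitz except possibly at one point.
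\item For every $N$, there is a globally Lipschitz $\Delta$ satisfying \eqref{bad} such that $|x(t_k)|>a_0$ for all $k\le N$.
\end{enumerate}
\end{Thm}

The proof, given in the Appendix, places a narrow barrier just behind the state. A weak input cannot push the state through it. An input strong enough to do so carries the state farther out on the opposite side, where a new barrier is placed.

Fix the optimization data and all agents but one. The rest of the network learns about this agent only through its samples, so the whole network acts on it as a sampled law. Taking $a_0>|x_i^\star|$ in Theorem \ref{thm.neg} and combining with Theorem \ref{thm.main}, we conclude:

\begin{quote}
\emph{Problem \ref{prob} is solvable for all agents with given bounds $(L_i,\ell_i)$ if and only if \eqref{cond} holds.}
\end{quote}

Necessity is a worst-case statement, attained by $p_i(x)=L_ix$. A particular modelled drift may allow a longer period. For Lipschitz uncertainty, the same constant is exact in the following sense.

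\begin{Cor}[Uniform settling for Lipschitz drifts]\label{cor}
Let $\ell>0$, and let $\Delta$ range over the globally Lipschitz functions satisfying \eqref{bad}. The following are equivalent:
\begin{enumerate}
\item $h<H(L,\ell)$;
\item there are a radius $R_0$ and a sampled law of period $h$ that place some sample in $[-R_0,R_0]$ within a number of steps depending only on $x(0)$.
\end{enumerate}
\end{Cor}

\begin{proof}
If $h<H(L,\ell)$, apply Lemma \ref{lem.rec} with $\bar p(x)=Lx$ and $\lambda$ slightly above $\ell$. If the first $N$ samples lie outside $[-R_0,R_0]$, then $NR_0^2\le K_0x(0)^2$. If $h\ge H(L,\ell)$, apply Theorem \ref{thm.neg}(2) with $a_0\ge R_0$.
\end{proof}

\begin{Rem}[A linear reading of $H$]
The held feedback $u=-\kappa x_k$ stabilizes $\dot x=ax+u$ exactly when $a<\kappa<a\coth(ah/2)$, where the upper bound is $2/h$ at $a=0$. Hence one gain stabilizes all such plants with $|a-L|\le\ell$ exactly when $h<H(L,\ell)$. For linear plants, adaptation removes this restriction, by Theorem \ref{thm.track} with $\phi(x)=x$ and $\Delta=0$. For the nonlinear class, Theorem \ref{thm.neg} shows that no deterministic adaptation relaxes it at all.
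\end{Rem}

\section{Application in Resource Allocation and Examples}\label{sec.app}

We revisit the two applications of \cite{ST}. The conclusions below follow from the theorems and involve no simulation.

\subsection{Case I: assignment of tasks}

Suppose that the activity of each worker on each task obeys
\[
\dot x_i=\theta_ix_i+\Delta_i(x_i)+b_iu_i,
\]
with unknown $\theta_i$, unknown $b_i\ne0$, and a bounded $C^1$ function $\Delta_i$. Taking $\phi_i(x)=x$ gives $\ell_i=0$, although the uncertain term $\theta_ix_i$ is unbounded.

\begin{Ex}
Minimize $5x_1^2+15x_2^2+20x_3^2+10x_4^2$ subject to $x_1+x_2=x_3+x_4=x_1+x_3=1$. The feasible points are $(t,1-t,1-t,t)$, with cost $15t^2+35(1-t)^2$. Thus $x^\star=(0.7,0.3,0.3,0.7)$. By Theorem \ref{thm.main}, the agents converge to this point exponentially on every connected graph and for all periods $h_i$ and $T$.
\end{Ex}

\subsection{Case II: economic dispatch}

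Generators with powers $P_i$ and strongly convex quadratic costs must meet the total demand. This is \eqref{opt} with a single constraint. In \cite{ST}, each generator is linear, with an unknown coefficient in $[5,10]$. We let the coefficient depend on the operating point.

\begin{Ex}
Let $\dot P_i=F_i(P_i)+b_iu_i$, where $F_i$ is continuous and locally one-sided Lipschitz. Suppose that, up to a bounded term, $F_i(P)=a_i(P)P$ for an unknown function $a_i$. Theorems \ref{thm.main} and \ref{thm.neg} give the exact condition for guaranteed convergence to the optimal dispatch:
\begin{center}
\begin{tabular}{lll}
Knowledge of $a_i$&$(L_i,\ell_i)$&Condition on $h_i$\\\hline
$|a_i(P)|\le10$&$(0,10)$&$h_i<0.2$\\
$5\le a_i(P)\le10$&$(7.5,2.5)$&$h_i<(\ln3)/5\approx0.220$\\
$7\le a_i(P)\le8$&$(7.5,0.5)$&$h_i<(\ln15)/7\approx0.387$\\
$a_i$ constant&$(|a_i|,0)$&none
\end{tabular}
\end{center}
For fixed $L_i>0$, the admissible period grows only logarithmically as $\ell_i\to0$.
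\end{Ex}

\section{Conclusion}\label{sec.con}

For the scalar agents of Assumption \ref{as.dyn} and the problems of Assumption \ref{as.opt}, exact distributed optimization with sampled measurements and held inputs can be guaranteed deterministically if and only if $h_i<H(L_i,\ell_i)$ for every agent. The time between broadcasts plays no part in this condition.

Some questions are not settled here. If the drifts are required to be locally Lipschitz and no uniform settling time is demanded, Theorem \ref{thm.main} still applies, but we have not shown that $H$ is the limit. Measurement noise, vector states and efficient parameter searches are also left for further work.

\appendix
\section{Proofs of Lemma \ref{lem.gen}, Lemma \ref{lem.trip} and Theorem \ref{thm.neg}}

\begin{proof}[Proof of Lemma \ref{lem.gen}]
We use the proximal point argument of \cite{Roc}. Let $\mathcal L$ be the graph Laplacian tensored with $I_m$, and let $P=\operatorname{diag}(\pi_iI_m)$. Then $P-\mathcal L$ is positive definite. Let $\Pi$ be the orthogonal projection onto $Z=\{v:\sum_iv_i=0\}$, which is the range of $\mathcal L$. Note that $v(l)\in Z$ for all $l$.

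Put $G_i(\mu_i)=d_i-c_i(f_i')^{-1}(-c_i^\top\mu_i)$. By the mean value theorem,
\begin{equation}\label{secant}
G_i(\mu_i)-G_i(\mu_i')=M_i^{-1}c_ic_i^\top(\mu_i-\mu_i')\quad\text{for some }M_i\in[\underline M,\bar M].
\end{equation}
Thus $\mathcal T(\mu,v)=(G(\mu)+v,-\Pi\mu)$ is monotone on $\R^{nm}\times Z$. It vanishes at $w^\star=(\mu^\star,-G(\mu^\star))$, where $\mu^\star$ consists of $n$ copies of the Lagrange multiplier of \eqref{opt}.

By \eqref{secant}, $\mathcal T(w)$ is the image of $w-w^\star$ under a linear map from a compact family indexed by $(M_i)$. Each of these maps is injective. Indeed, if $(\mu,v)$ is in its kernel, then $\Pi\mu=0$, so all $\mu_i$ equal some $\bar\mu$. Summing the first components gives $C\operatorname{diag}(M_i^{-1})C^\top\bar\mu=0$. Hence $\bar\mu=0$, and then $v=0$. By compactness, $\|w-w^\star\|\le K\|\mathcal T(w)\|$ for some $K$.

Let $w'$ be the result of one iteration from $w$ when $\hat\mu$ is replaced by $\mu$. Equations \eqref{gen1} and \eqref{gen2} become
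\[
\mathcal T(w')+Q(w'-w)=0,\qquad Q=\operatorname{diag}(P-\mathcal L,\mathcal L^\dagger),
\]
and $Q$ is positive definite on $\R^{nm}\times Z$. Monotonicity gives
\[
\|w'-w^\star\|_Q^2+\|w'-w\|_Q^2\le\|w-w^\star\|_Q^2 .
\]
The preceding error bound gives $\|w'-w^\star\|_Q\le K'\|w'-w\|_Q$. Together, these yield $\|w'-w^\star\|_Q\le q_0\|w-w^\star\|_Q$ with $q_0=K'/\sqrt{1+K'^2}<1$.

By \eqref{trig}, $\|\hat\mu(l)-\mu(l)\|\le\sqrt n\,q_1^l$. Since $(G+P)^{-1}$ is Lipschitz, the actual iterate differs from $w'$ by $O(q_1^l)$. Therefore $\|w(l)-w^\star\|=O(q_2^l)$ for any $q_2\in(\max\{q_0,q_1\},1)$. Finally, $y_i(l)=(f_i')^{-1}(-c_i^\top\mu_i(l))$ for $l\ge1$, and this map is Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.trip}]
Rescale $z$ by $(a_++a_-)/2$ and time by $\sigma$, and reflect if necessary. We may then assume that $\sigma=1$ and $a_\pm=1\pm\beta$ with $0\le\beta<1$. Thus $S_1+S_2\le2$.

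If $\ell\ge L$, then $1/S_1+1/S_2\ge4/(S_1+S_2)\ge2$. The integral is at least $4=2H$.

Now let $\ell<L$, so that $s\in(0,1)$. The hypotheses give $\min\{S_1,S_2\}\le1-w(z)$, where
\[
w(z)=\begin{cases}
\beta-sz,&-a_-<z\le0,\\
\beta-z,&0\le z\le\beta,\\
(sz-\beta)^+,&\beta\le z<a_+ .
\end{cases}
\]
The first two lines use the bound on $S_2$. The third uses the bounds on $S_1$ and on the sum. Since $1/S+1/(2-S)$ decreases on $(0,1]$,
\[
\frac1{S_1}+\frac1{S_2}\ge\frac2{1-w^2}=2+2\chi(w),\qquad\chi(w)=\frac{w^2}{1-w^2}.
\]
Put
\[
X(w)=\int_0^w\chi=\operatorname{artanh}w-w,\qquad A=s+(1-s)\beta,\qquad B=\big(s-(1-s)\beta\big)^+ .
\]
Integrating over the three pieces gives
\[
\frac12\int\Big(\frac1{S_1}+\frac1{S_2}\Big)dz\ge2+\frac{G(\beta)}s,
\qquad G(\beta)=X(A)+X(B)-(1-s)X(\beta).
\]
At $\beta=0$ the lower bound equals $2\operatorname{artanh}(s)/s=H$. It remains to show that
\[
G'(\beta)=(1-s)\big[\chi(A)-\chi(B)-\chi(\beta)\big]\ge0 .
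\]
If $B=0$, this follows from $A\ge\beta$. If $B>0$, we have $s>(1-s)\beta$, together with
\[
A^2-B^2=4s(1-s)\beta,\qquad(1-A)(1-B)=(1-s)^2(1-\beta^2).
\]
Since $(1+A)(1+B)\le4$,
\[
\chi(A)-\chi(B)=\frac{A^2-B^2}{(1-A^2)(1-B^2)}\ge\frac{s\beta}{(1-s)(1-\beta^2)}\ge\chi(\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.neg}]
We construct $F(x)=Lx+\Delta(x)$. It equals the baseline $sx$ except on narrow intervals called barriers. We describe barriers on the positive half-line. Those on the negative half-line are obtained by the reflection $F\mapsto-F(-\,\cdot\,)$.

\emph{Open and closed barriers.}
Take a center $a\ge1$ and a half-width $w\le1/4$. Put
\[
V(a)=\sigma(a+2),\qquad P=V(a)-sa\ge2\sigma .
\]
On $[a-w,a+w]$ let $F(x)=sx+B(x)$, where $B$ has one of two forms.
\begin{itemize}
\item \emph{Open}, with a parameter $\delta_0\in(0,w)$. Here $B=0$ on $[a-w,a-\delta_0]$, and $B$ rises linearly to $P$ on $[a-\delta_0,a]$. On $[a,a+w]$,
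\[
B(x)=P\big(1-\sqrt{(x-a)/w}\big).
\]
\item \emph{Closed}, with parameters $\delta\in(0,\delta_0]$ and $g\in[0,\sigma]$. On $[a-w,a]$, $B$ is the symmetric tent of height $g$ that vanishes at both ends. On $[a,a+w]$, $B$ is the open profile multiplied by $\min\{1,(x-a)/\delta\}$.
\end{itemize}
A closed barrier is Lipschitz. An open barrier is continuous and one-sided Lipschitz, because its only non-Lipschitz term is decreasing. It is locally Lipschitz away from $a$, and $F(a)=V(a)$.

For both forms, on $[a,a+w]$,
\[
V(a)-F(x)\ge P\sqrt{(x-a)/w}-s(x-a)\ge\sigma\sqrt{(x-a)/w}.
\]
It follows that $sx\le F(x)\le V(a)\le\sigma(x+3)$ on the whole barrier, which gives the bound in \eqref{bad}. On a closed barrier we also have $V(a)-F\ge\sigma$ on $[a-w,a]$. Hence $F<V(a)$ on a closed barrier, and
\begin{equation}\label{cross}
\int_{a-w}^{a+w}\frac{dx}{V(a)-F(x)}\le\frac{3w}\sigma .
\end{equation}

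\emph{Closing without changing a crossing time.}
Let $u$ satisfy $sx+u>0$ on $[a-w,a+w]$. Under the input $u$, a tent of height $\sigma$ shortens the baseline crossing time of $[a-w,a]$ by some $\Theta>0$. Choose $\delta_0$ so that
\begin{equation}\label{delta0}
\int_{a-\delta_0}^{a+\delta_0}\frac{dx}{sx+u}<\Theta .
\end{equation}
Fix any $\delta\le\delta_0$. Closing the barrier with $g=0$ lowers $F$ only on $[a-\delta_0,a+\delta_0]$, and not below the baseline. It therefore lengthens the crossing time by an amount in $[0,\Theta)$. By the intermediate value theorem, some $g\in[0,\sigma]$ restores the crossing time under $u$ exactly.

\emph{The induction.}
At time $t_k$ we maintain a drift with disjoint barriers $0,\dots,r$. Their centers have moduli $a_j$, and
\[
a_{j+1}\ge a_j+1,\qquad w_j\le\frac{2^{-j-3}}{a_j+3}.
\]
Only barrier $r$ is open. After a reflection, assume that it lies on the positive side. We also maintain the following properties.
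\begin{enumerate}
\item[(I1)] The trajectory up to $t_k$ lies in $[-a_r-1,a_r+1]$.
\item[(I2)] If $r\ge1$, the trajectory first met barrier $r$ by crossing it completely, outwards, within one hold interval, and \eqref{delta0} holds for the input of that interval. Since the end of that interval, the state has stayed in $(a_r,a_r+1]$. If $r=0$, the state has stayed in this interval from the start.
\end{enumerate}
Initially, take one open barrier at $a_0$.

By (I2), barrier $r$ can be closed without changing any sample so far. To do this, take $\delta$ smaller than the distance from $a_r$ to all states visited after the crossing interval, and choose $g$ to restore the crossing time. For $r=0$, use all visited states and take $g=0$. The law is deterministic, so its past decisions and its decision at $t_k$ are unchanged as well.

Write $a=a_r$ and $V=V(a)$. The law now chooses $u_k$ and $t_{k+1}$.

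\emph{Case 1: $u_k>-V$.}
Then $F(a)+u_k>0$, so the solution stays above $a$. Let $\xi$ be its value at $t_{k+1}$. If $\xi\le a+1$, keep the drift; (I1) and (I2) persist. If $\xi>a+1$, close barrier $r$. This does not alter $\xi$, because the solution increases from $x(t_k)$.

\emph{Case 2: $u_k\le-V$.}
Close barrier $r$, and let $\xi$ be the resulting value at $t_{k+1}$. We claim that $\xi<-a-1$.

On $[-a-1,a+1]$ we now have $F<V$. On an older positive barrier, $V-F\ge\sigma(a-a_j)$. On the negative barriers, $F\le sx$. With \eqref{cross}, the time needed to reach $-a-1$ is at most
\[
\int_{-a-1}^{a+1}\frac{dx}{V-sx}+\frac{3w_r}\sigma+\sum_{j<r}\frac{2w_j}{\sigma(a-a_j)}.
\]
By \eqref{Hint}, the same integral over $[-a-2,a+2]$ equals $H$. Its part over $[a+1,a+2]$ is at least $1/V$. So the first term is at most $H-1/V$. Since $(a+2)/(a-a_j)\le a_j+3$, the other terms sum to at most
\[
\frac3V\sum_{j\le r}w_j(a_j+3)\le\frac3{4V}.
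\]
The total is less than $H\le t_{k+1}-t_k$, which proves the claim.

\emph{Creating the next barrier.}
In the situations that remain, barrier $r$ is closed and $|\xi|>a+1$. On the side of $\xi$, the region $a+1<|x|<|\xi|$ is visited for the first time. It is crossed outwards under the baseline drift, with nonzero speed. Choose
\[
\max\{a+1,|\xi|-\tfrac12\}<a_{r+1}<|\xi| .
\]
Place an open barrier there, on the side of $\xi$ and contained in that region, with $\delta_0$ chosen by \eqref{delta0}. Earlier samples are unaffected.

The new barrier advances the arrival at $\xi$ by at most the baseline time needed to cross it. This time tends to zero with $w_{r+1}$. For $w_{r+1}$ small enough, and in particular below its required bound,
\[
|x(t_{k+1})|\in[\,|\xi|,|\xi|+\tfrac12\,]\subset(a_{r+1},a_{r+1}+1].
\]
This restores (I1) and (I2).

\emph{Conclusion.}
All samples constructed satisfy $|x(t_k)|>a_0$. For statement (2), stop at $t_N$ and close the last barrier. The drift is then linear apart from finitely many closed barriers, so it is globally Lipschitz.

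For statement (1), continue indefinitely. If finitely many barriers are created, the drift eventually stops changing and has exactly one open barrier. Otherwise $a_j\to\infty$, every barrier is eventually closed, and the drift eventually stops changing on each bounded interval. Its limit is then locally Lipschitz. In both cases the final drift reproduces every sample, because each finite part of the trajectory lies in a fixed bounded interval.
\end{proof}

\end{document}
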